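# Sharp uniform rates for a spherically lifted spin model at finite temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Khoo and Ying showed that, as $n\to\infty$ with all other parameters fixed, the $n$-vector model on $k$ sites converges at rate $n^{-1/2+o(1)}$ to the solution of a log-determinant regularized semidefinite program. We find the optimal rates when the number of sites, the interaction and the temperature are arbitrary. For every $n>k$, the triangular factor of the configuration has relative error $O(\sqrt{k/n})$, the correlation function has error $O(k/n)$, and a two-term formula gives the free energy with error $O(k^2/n)$. The constants are absolute, and all three orders are attained. When the solution of the program is well conditioned, we remove the restriction $n>k$. The correlation error is then $O(1/n)$ per site for all $n$ and $k$, and for $n\gtrsim\sqrt k$ the model is exponentially close in total variation to a strongly log-concave mixture of product measures.

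## 1 Introduction

Let $A\in\mathbb R^{k\times k}$ be symmetric, with $k\ge2$, and let $\beta\ge0$. The $n$-vector model is the probability measure $p$ on $(\mathbb S^{n-1})^k$ whose density with respect to the uniform measure is proportional to
$$
\exp\Big(\beta n\sum_{i,j=1}^kA_{ij}\langle x_i,x_j\rangle\Big).\tag{1.1}
$$

Its large-$n$ limit goes back to Stanley [20] and Kac and Thompson [13]. Knops [15] and Pastur [18] treated interactions without translation invariance. On lattices there are estimates uniform in the volume. Kupiainen [16] proved $1/n$ expansions above the limiting critical temperature, and Shcherbina [19] compared free energies and correlations with those of the spherical model. Aru and Korzhenkova [2] and Jiang, Hou and Li [12] studied local limits on tori. For spin dimension larger than the volume, [12, Section 7.5] also bounds variances by using log-concavity of the Gram matrix.

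For an unstructured $A$, Tang, Khoo and Ying [21] described the limit through the program
$$
q^\star=\max\Big\{\beta\operatorname{tr}(AS)+\tfrac12\log\det S:\ S\succeq0,\ S_{ii}=1\text{ for all }i\Big\}.\tag{1.2}
$$
This is a regularization of the Goemans–Williamson relaxation [9]. Its maximizer $\Sigma$ is unique and positive definite. Their main theorem says that, for fixed $k,A,\beta$, the triangular factor of the spin configuration converges to the Cholesky factor of $\Sigma$ at rate $n^{-1/2+o(1)}$. They obtain the same rate for the Gram matrix, and they show that the free energy is $nq^\star+O(1)$.

The constants in [21] come from the Laplace method and depend on $k$, $A$ and $\beta$. In the optimization problems that motivate the model, $k$ is large and $\Sigma$ is nearly singular. It is therefore natural to ask how large $n$ must be for (1.2) to describe the model. We show that, uniformly over interactions and temperatures, the condition is $k/n\to0$.

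### 1.1 Main contributions

Let $X=[X_1,\dots,X_k]\in\mathbb R^{n\times k}$ have law $p$. Put $S=X^\top X$, and let $\xi=\mathbb ES$ be the correlation function. For $n>k$, write $X=QR$ for the Gram–Schmidt factorization. We denote by $\operatorname{chol}(\cdot)$ the upper-triangular Cholesky factor with positive diagonal, so that $R=\operatorname{chol}(S)$, and we set
$$
R^\star=\operatorname{chol}(\Sigma),\qquad T=(R^\star)^{-\top}S(R^\star)^{-1}.
$$
The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The entrywise product is $\circ$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

**Convergence of the $n$-vector model.** By rotation invariance, $Q$ is uniformly distributed and independent of $R$ [21, Theorem 1]. Our main result controls $R$.

**Theorem 1.** *Let $n>k$ and $t\ge0$. For every $A$ and $\beta$, with probability at least $1-e^{-t}$,*
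$$
\|R(R^\star)^{-1}-I\|\le C\sqrt{\frac{k+t}{n}}.\tag{1.3}
$$
*On the same event,*
$$
\max_i|X_i-QR^\star e_i|\le C\sqrt{\frac{k+t}{n}},\qquad \|R-R^\star\|_F\le C\sqrt{\frac{k(k+t)}{n}}.
$$

In particular, $\mathbb P[\|R-R^\star\|_F\ge n^{-1/2+b}]\le\exp(k-cn^{2b}/k)$, whereas [21] shows that this probability tends to zero for fixed $k,A,\beta$. The estimate (1.3) is relative, so it remains informative in directions where $\Sigma$ is almost singular.

**Free energy.** Let $Q_n(\beta)$ be the logarithm of the mean of (1.1) under the uniform measure. This is the normalized free energy of [21].

**Theorem 2.** *For all $n>k$, $A$ and $\beta$,*
$$
\Big|Q_n(\beta)-nq^\star+\tfrac12\log\det(\Sigma\circ\Sigma)\Big|\le\frac{Ck^2}{n}.
$$

This identifies the $O(1)$ term of [21, Theorem 2]. That term can be unbounded as $\beta\to\infty$, already for $k=2$.

**Correlation function.** The fluctuations of $T$ obey the same bounds as those of a Wishart matrix, up to a bias of order $k/n$.

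**Theorem 3.** *Let $n>k$. For all $A$ and $\beta$, and every symmetric $B$ with $\|B\|\le1/4$,*
$$
\log\mathbb E\,e^{n\operatorname{tr}(B(T-I))}\le3n\|B\|_F^2+Ck^2/n.\tag{1.4}
$$
*Consequently $\|\mathbb ET-I\|_F\le Ck/n$ and $\max_{i,j}|\xi_{ij}-\Sigma_{ij}|\le Ck/n$. Moreover, for all $i,j$ and $t\ge0$,*
$$
\mathbb P\Big[|S_{ij}-\Sigma_{ij}|>C\Big(\frac kn+\sqrt{\frac tn}\Big)\Big]\le2e^{-t},\tag{1.5}
$$
$$
\mathbb P\Big[\|T-I\|>C\Big(\sqrt{\frac{k+t}n}+\frac{k+t}n\Big)\Big]\le e^{-t}.\tag{1.6}
$$

**Spin dimension below the number of sites.** The next theorem assumes no relation between $n$ and $k$ in its first part. It requires no sparsity, sign condition or symmetry of the interaction graph.

**Theorem 4.** *Suppose that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. There are $C_\kappa,c_\kappa>0$, depending only on $\kappa$, with the following properties.*

*(i) For all $n$ and $k$, and every symmetric $B$ with $\|B\|\le c_\kappa$,*
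$$
\log\mathbb E\,e^{n\operatorname{tr}(B(S-\Sigma))}\le C_\kappa\big(n\|B\|_F^2+k/n\big).\tag{1.7}
$$
*Moreover, $k^{-1}\|\xi-\Sigma\|_*\le C_\kappa/n$.*

*(ii) If $n\ge C_\kappa\sqrt k$, then $\|\xi-\Sigma\|_F\le C_\kappa\sqrt k/n$, and (1.5) holds with $C_\kappa$ in place of $C$ and $\sqrt k/n$ in place of $k/n$.*

*(iii) If $n\ge C_\kappa\sqrt k$, there is an explicit law $\tilde\nu$ on $\mathbb R^{n\times k}$ whose negative log-density has Hessian between $c_\kappa nI$ and $C_\kappa nI$, and which yields the following sampler. Draw $[y_1,\dots,y_k]\sim\tilde\nu$. Then draw the spins independently, the $i$th with density proportional to $e^{2\kappa n\langle x,y_i\rangle}$ on the sphere. The output is within total variation distance $2ke^{-c_\kappa n}$ of $p$.*

The hypothesis holds whenever the coupling strength $\beta\|A\|$ and the limiting susceptibility $\|\Sigma\|$ are bounded; see Section 2. On lattices, this is the high-temperature regime in which [16] gives finer expansions. Theorem 4 applies to arbitrary couplings.

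**Optimality.** The orders above cannot be improved.

**Theorem 5.** *Fix $\beta>0$.*

*(i) If $A=0$ and $n>k$, then $\mathbb E|X_k-QR^\star e_k|^2\ge(k-1)/n$, $\ \mathbb E\|R-R^\star\|_F^2\ge k(k-1)/(2n)$, and $\mathbb E(S_{12}-\Sigma_{12})^2=1/n$.*

*(ii) Let $n>k\ge4$ and $m=\lfloor k/2\rfloor-1$. There is an $A$ for which*
$$
\xi_{12}-\Sigma_{12}\ge\frac m{6n},\qquad Q_n(\beta)-nq^\star+\tfrac12\log\det(\Sigma\circ\Sigma)\ge\frac{m^2}{16n}-\frac{Ck}n.
$$

*(iii) For every even $k$ there is an $A$ satisfying the hypothesis of Theorem 4 with $\kappa=2$ such that every eigenvalue of $\xi-\Sigma$ has absolute value $(3/25+o(1))/n$ as $n\to\infty$, uniformly in $k$.*

Thus, for $n>k\ge4$, the worst-case error of the correlation function is of exact order $k/n$.

Theorems 1–3 rest on a local limit estimate for a Wishart matrix under $k$ linear constraints. Representing a constrained integral as a density at its mean is the method of Barvinok and Hartigan [3]. Doğan, Leake and Ravichandran [7] applied it to spectrahedra, which in our notation is the case $n=k+1$, with far fewer than $k^{1/3}$ constraints. Barvinok and Rudelson [4] used a related Fourier integral for systems of quadratic equations. Our estimate allows $k$ constraints and has the optimal error.

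For Theorem 4 we split off a Gaussian component, as Bauerschmidt and Bodineau [5] do, and then make the remaining potential convex. We close its integration-by-parts equations by concentration, a technique familiar from matrix models [10].

### 1.2 Outline

Section 2 rewrites the model as a conditioned Wishart distribution. Section 3 proves Theorems 2 and 3. Section 4 proves the two sampling results, Theorems 1 and 4. Section 5 proves Theorem 5, and Section 6 lists remaining questions.

## 2 Background on conditioned Wishart distributions

The optimality condition for (1.2) is
$$
\Sigma^{-1}=D-2\beta A\quad\text{for a diagonal matrix }D.\tag{2.1}
$$
Hence every $S$ with unit diagonal satisfies
$$
\beta\operatorname{tr}(AS)=\beta\operatorname{tr}(A\Sigma)+\tfrac k2-\tfrac12\operatorname{tr}(\Sigma^{-1}S).\tag{2.2}
$$
Multiplying (2.1) by $\Sigma$ gives $D_{ii}=1+2\beta(A\Sigma)_{ii}$. It follows that $\|\Sigma^{-1}\|\le1+2\beta\|A\|(1+\|\Sigma\|)$, which justifies the comment after Theorem 4.

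**Distribution of the Gram matrix.** Give the space $\mathrm{Sym}_k$ of symmetric matrices the inner product $\operatorname{tr}(BB')$, and give each affine subspace the induced Lebesgue measure. Let $n>k$ and $a=(n-k-1)/2\ge0$.

If $g_1,\dots,g_n$ are independent $N(0,G)$ vectors with $G\succ0$, then $W=n^{-1}\sum_lg_lg_l^\top$ has the log-concave density
$$
\rho_G(W)=c_{n,k}\det(G)^{-n/2}\det(W)^a\,e^{-\frac n2\operatorname{tr}(G^{-1}W)}\,\mathbf 1_{W\succ0}.
$$
We refer to [17] for this and the other classical Wishart formulas used below. Write $\rho=\rho_I$.

For a subspace $V\subset\mathrm{Sym}_k$ with orthogonal projection $P_V$, put
$$
\varphi_V(G)=\int_{I+V^\perp}\rho_G .
$$
This is the value at $0$ of the density of $P_V(W-I)$. That density is log-concave by Prékopa's theorem. It is positive near $0$, and hence continuous there. Let $\mathcal D$ denote the subspace of diagonal matrices.

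**Proposition 2.1.** *Let $n>k$. Write $\Sigma=F^\top F$ with $F=[v_1,\dots,v_k]$ square, and let $V=\operatorname{span}\{v_iv_i^\top\}$. Then $\dim V=k$, the matrix $F^{-\top}SF^{-1}$ has density $\rho/\varphi_V(I)$ on $I+V^\perp$, and*
$$
Q_n(\beta)=nq^\star-\tfrac12\log\det(\Sigma\circ\Sigma)+\log\frac{\varphi_V(I)}{\varphi_{\mathcal D}(I)}.\tag{2.3}
$$

*Proof.* The $v_i$ form a basis of unit vectors, so the matrices $v_iv_i^\top$ are linearly independent. Their Gram matrix is $\Sigma\circ\Sigma$.

For uniform spins, $S$ has density proportional to $\det(S)^a$ on the positive definite matrices with unit diagonal [21, Theorem 4]. Equivalently, its density is proportional to $\rho$ on $I+\mathcal D^\perp$. On this affine space, (2.2) gives
$$
e^{\beta n\operatorname{tr}(AS)}\rho(S)=e^{nq^\star}\rho_\Sigma(S).
$$
The map $S\mapsto F^{-\top}SF^{-1}$ sends $I+\mathcal D^\perp$ onto $I+V^\perp$, and it turns $\rho_\Sigma$ into a constant multiple of $\rho$. This proves the claim about the density.

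Integrating the last display gives $e^{Q_n(\beta)}=e^{nq^\star}\varphi_{\mathcal D}(\Sigma)/\varphi_{\mathcal D}(I)$. Here $\varphi_{\mathcal D}(\Sigma)$ is the density at $(1,\dots,1)$ of the vector $(v_i^\top Wv_i)_i$, where $W\sim\rho$. This vector is the image of $P_VW$ under a linear map of determinant $\pm\det(\Sigma\circ\Sigma)^{1/2}$. Hence $\varphi_{\mathcal D}(\Sigma)=\varphi_V(I)\det(\Sigma\circ\Sigma)^{-1/2}$. ∎

**Distribution of one spin.** For real $d\ge2$, let $s$ have density proportional to $(1-s^2)^{(d-3)/2}$ on $(-1,1)$. For integer $d$, this is one coordinate of a uniform point of $\mathbb S^{d-1}$. Put $\Lambda_d(h)=\log\mathbb Ee^{hs}$ and $\mu_d=\Lambda_d'$.

The product formula for Bessel functions and Rayleigh's sums [23, Chapter XV] give
$$
\Lambda_d(h)=\sum_{l\ge1}\log\Big(1+\frac{h^2}{j_l^2}\Big),\tag{2.4}
$$
$$
\sum_l j_l^{-2}=\frac1{2d},\qquad\sum_l j_l^{-4}=\frac1{2d^2(d+2)},\qquad\sum_l j_l^{-6}=\frac1{d^3(d+2)(d+4)},\tag{2.5}
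$$
where the $j_l$ are the positive zeros of the Bessel function of order $d/2-1$. The following bounds are classical; compare [1].

**Proposition 2.2.** *For $h>0$, the function $\mu=\mu_d$ satisfies*
$$
h(1-\mu^2-\mu')=(d-1)\mu,\qquad\frac hd\le\frac{\mu}{1-\mu^2}\le\frac h{d-1}.
$$

*Proof.* The identity follows by integrating the derivative of $(1-s^2)^{(d-1)/2}e^{hs}$ over $(-1,1)$. The quantity $\mu'$ is a variance, and $\mu(h)/h$ is decreasing by (2.4). Thus $0\le\mu'\le\mu/h$, which gives the inequalities. ∎

## 3 Free energy and correlation function for $n>k$

Set $\gamma=(n/4\pi)^{k/2}$. If $\dim V=k$ and $W\sim\rho$, then $P_V(W-I)$ is centered with covariance $2/n$ times the identity. Thus $\gamma$ is the Gaussian prediction for $\varphi_V(I)$. The next proposition bounds the error of this prediction uniformly in $V$.

**Proposition 3.1.** *Let $n>k\ge1$, and let $V\subset\mathrm{Sym}_k$ have dimension $k$. For every $G\succ0$,*
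$$
\varphi_V(G)\le\gamma\,\lambda_{\min}(G)^{-k}e^{Ck^2/n}.\tag{3.1}
$$
*Moreover,*
$$
\varphi_V(I)\ge\gamma\max\{e^{-k/2},e^{-Ck^2/n}\}.\tag{3.2}
$$

We first deduce the two theorems.

*Proof of Theorem 2.* Apply Proposition 3.1 with $G=I$ to both $V$ and $\mathcal D$ in (2.3). ∎

*Proof of Theorem 3.* Take $F=R^\star$ in Proposition 2.1, and put $G=(I-2B)^{-1}$. Then
$$
e^{n\operatorname{tr}(BT)}\rho(T)=\det(I-2B)^{-n/2}\rho_G(T),\qquad\lambda_{\min}(G)^{-1}\le1+2\|B\|.
$$
By Proposition 3.1,
$$
\begin{aligned}
\log\mathbb E\,e^{n\operatorname{tr}(B(T-I))}
&=-n\operatorname{tr}B-\frac n2\log\det(I-2B)+\log\frac{\varphi_V(G)}{\varphi_V(I)}\\
&\le2n\|B\|_F^2+2k\|B\|+Ck^2/n.
\end{aligned}
$$
Here we used $-x-\log(1-x)\le x^2$ for $|x|\le1/2$. Since $2k\|B\|\le n\|B\|_F^2+k^2/n$, this proves (1.4).

If $\mathbb ET\ne I$, apply (1.4) and Jensen's inequality with
$$
B=\frac{k}{4n}\,\frac{\mathbb ET-I}{\|\mathbb ET-I\|_F}.
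$$
The result is $\|\mathbb ET-I\|_F\le Ck/n$. The entrywise bound follows from $S_{ij}-\Sigma_{ij}=v_i^\top(T-I)v_j$.

Now let $B$ be symmetric with $\|B\|_F\le1$. Put $\tau=t+Ck^2/n$ and $\theta=\min\{1/4,\sqrt{\tau/n}\}$. Markov's inequality and (1.4), applied to $\pm\theta B$, give
$$
\mathbb P\Big[|\operatorname{tr}(B(T-I))|>4\sqrt{\tau/n}+4\tau/n\Big]\le2e^{-t}.\tag{3.3}
$$
Since $k<n$, the threshold is at most $C(k/n+\sqrt{t/n}+t/n)$.

Taking $B=(v_iv_j^\top+v_jv_i^\top)/2$ proves (1.5) for $t\le n$. For $t>n$, the bound (1.5) is trivial because $|S_{ij}-\Sigma_{ij}|\le2$.

Finally, the unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, and $\|T-I\|$ is at most twice the maximum of $|x^\top(T-I)x|$ over this net. A union bound in (3.3), with $t+3k+1$ in place of $t$, proves (1.6). ∎

It remains to prove Proposition 3.1.

*Proof of Proposition 3.1.* **Upper bound.** Let $W\sim\rho_G$ and $\lambda=\lambda_{\min}(G)$. For $B\in V$, the matrix $\tilde B=G^{1/2}BG^{1/2}$ satisfies $\|\tilde B\|_F\ge\lambda\|B\|_F$. Therefore
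$$
|\mathbb Ee^{i\operatorname{tr}(BW)}|=\det\big(I+4\tilde B^2/n^2\big)^{-n/4}\le\big(1+4\lambda^2\|B\|_F^2/n^2\big)^{-n/4}.
$$
Suppose that $n\ge4k$. Fourier inversion on $V$ gives
$$
\varphi_V(G)\le\gamma\lambda^{-k}\,\frac{(n/4)^{k/2}\,\Gamma(n/4-k/2)}{\Gamma(n/4)}.
$$
Since $(\log\Gamma)'(x)\ge\log x-1/x$, the logarithm of the last fraction is at most
$$
\frac{(k/2)(k/2+1)}{n/4-k/2}\le\frac{6k^2}{n}.
$$

For $k<n<4k$ we use the slicing theorem of Klartag and Lehec [14, (5)–(6)], together with Fradelizi's comparison of the maximum of a log-concave density with its value at the mean [8]. These results state that every log-concave probability density $f$ on $\mathbb R^k$ satisfies
$$
\sup f\le C^k\det(\operatorname{Cov}f)^{-1/2}.
$$
Here $\operatorname{Var}\operatorname{tr}(BW)=2\|\tilde B\|_F^2/n\ge2\lambda^2\|B\|_F^2/n$. Hence $\varphi_V(G)\le\gamma\lambda^{-k}e^{Ck}$, which is (3.1) in this range.

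**First lower bound.** From now on let $W\sim\rho$, $H=W-I$ and $Z=P_VH$. The density $f$ of $Z$ is log-concave and centered. Jensen's inequality and the Gaussian maximum entropy bound give
$$
\log f(0)\ge\int f\log f\ge\log\gamma-k/2.
$$
This proves the first bound in (3.2). It also proves the second when $n\le C_0k$, for any fixed $C_0$. We may therefore assume that $n>C_0k$, with $C_0$ a large absolute constant.

**Second lower bound.** Let $g(z)=\gamma e^{-n\|z\|_F^2/4}$, which is a probability density on $V$. Since $W-Z=I+P_{V^\perp}H$, Fubini's theorem gives, for every event $\Omega$,
$$
\varphi_V(I)=\int_{\mathrm{Sym}_k}\rho(W-Z)g(Z)\,dW\ \ge\ \mathbb E\Big[\mathbf 1_\Omega\,\frac{\rho(W-Z)g(Z)}{\rho(W)}\Big].\tag{3.4}
$$
Put $\zeta=\max\{\|H\|,\|Z\|_F\}$ and choose $\Omega=\{\zeta\le1/4\}$.

Apply Bernstein's inequality to $\operatorname{tr}(BH)$ for $\|B\|_F\le1$, and take nets in the unit spheres of $\mathbb R^k$ and $V$, as in [22, Chapter 4]. This gives
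$$
\mathbb P\Big[\zeta>C\Big(\sqrt{\tfrac{k+t}n}+\tfrac{k+t}n\Big)\Big]\le e^{-t}.
$$
In particular,
$$
\mathbb E\zeta^4\le Ck^2/n^2,\qquad\mathbb P(\Omega^c)\le e^{-cn}.\tag{3.5}
$$

Define
$$
L=-\langle\nabla\log\rho(W),Z\rangle=\tfrac n2\operatorname{tr}Z-a\operatorname{tr}(W^{-1}Z).
$$
On $\Omega$, Taylor's formula gives
$$
\log\frac{\rho(W-Z)}{\rho(W)}=L-a\int_0^1(1-s)\operatorname{tr}\big[\big((I+H-sZ)^{-1}Z\big)^2\big]\,ds.
$$
For symmetric $E$ with $\|E\|\le1/2$,
$$
\operatorname{tr}\big[((I+E)^{-1}Z)^2\big]=\operatorname{tr}Z^2-2\operatorname{tr}(EZ^2)+O(\|E\|^2\|Z\|_F^2).
$$
Since $a\le n/2$, the ratio in (3.4) is therefore at least $\gamma e^\Theta$ on $\Omega$, where
$$
\Theta=\Big(L-\frac n2\|Z\|_F^2\Big)+a\Big(\operatorname{tr}(HZ^2)-\frac13\operatorname{tr}Z^3\Big)-Cn\zeta^4 .
$$
We regard $\Theta$ as defined on the whole probability space and estimate its mean.

The vector field $W\mapsto Z$ has divergence $\dim V=k$. Since $a>1$, the density $\rho$ is continuously differentiable on $\mathrm{Sym}_k$, and it decays exponentially. Integration by parts gives $\mathbb EL=k$. Also $\mathbb E\|Z\|_F^2=2k/n$. Thus the first bracket has mean zero.

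For the second bracket, the third cumulant of Gaussian quadratic forms gives
$$
\mathbb E\big[\operatorname{tr}(BH)\operatorname{tr}(B'H)\operatorname{tr}(B''H)\big]=8n^{-2}\operatorname{tr}(BB'B'')
$$
for symmetric $B,B',B''$. Let $B_1,\dots,B_k$ be an orthonormal basis of $V$, and put $B_{ij}=(B_iB_j+B_jB_i)/2$. Expanding $Z=\sum_i\operatorname{tr}(B_iH)B_i$ yields
$$
\mathbb E\operatorname{tr}(HZ^2)=\frac8{n^2}\sum_{i,j}\|B_{ij}\|_F^2,\qquad
\mathbb E\operatorname{tr}Z^3=\frac8{n^2}\sum_{i,j}\|P_VB_{ij}\|_F^2.
$$
Hence the second bracket has nonnegative mean. By (3.5), $\mathbb E\Theta\ge-Ck^2/n$.

Each diagonal entry of $W^{-1}$ is distributed as $n/\chi^2_{n-k+1}$. Together with the tail bound for $\zeta$, this gives $\mathbb E\Theta^2\le n^C$. By Cauchy–Schwarz, $|\mathbb E[\Theta\mathbf 1_{\Omega^c}]|\le C/n$. Jensen's inequality in (3.4) now gives
$$
\log\frac{\varphi_V(I)}\gamma\ge\log\mathbb P(\Omega)+\mathbb E[\Theta\mid\Omega]\ge-\frac{Ck^2}n.\qquad∎
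$$

## 4 Sampling from the $n$-vector model

We justify two approximate samplers. The first outputs $QR^\star$ with $Q$ uniform. It was proposed in [21], and Theorem 1 shows that it locates every spin accurately once $n\gg k$. The second is the sampler of Theorem 4, which is accurate in total variation and allows $n\ll k$.

### 4.1 Proof of Theorem 1

The matrix $R(R^\star)^{-1}$ is upper triangular with positive diagonal, and its Gram matrix is $T$. It therefore equals $\operatorname{chol}(T)$. We compare it with the Cholesky factor of an unconditioned Wishart matrix.

**Proposition 4.1.** *Let $n\ge16k$ and $\eta=\sqrt{k/n}$. Let $V$ be as in Proposition 2.1 with $F=R^\star$, and put $\mathcal B=\{Z\in V:\|Z\|_F\le\eta\}$. If $\mathcal E\subset I+V^\perp$ is a Borel set of matrices satisfying $T\succeq I/2$, then, for $W\sim\rho$,*
$$
\mathbb P[T\in\mathcal E]\le e^{4k}\,\mathbb P[W\in\mathcal E+\mathcal B].
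$$

*Proof of Theorem 1.* If $(k+t)/n\ge c_0$ for a fixed $c_0>0$, then (1.3) follows from (1.6) and the inequality $\|\operatorname{chol}(T)-I\|\le2+\|T-I\|^{1/2}$. We may therefore assume that $(k+t)/n<c_0$. For small $c_0$ we then have $n\ge16k$ and, by (1.6),
$$
\mathbb P[\|T-I\|>1/2]\le e^{-t}/2.
$$

The derivative of $\operatorname{chol}$ at $N^\top N$, where $N$ is a Cholesky factor, is
$$
E\mapsto\operatorname{up}(N^{-\top}EN^{-1})N .
$$
Here $\operatorname{up}$ keeps the strict upper triangle and half of the diagonal. Thus $\operatorname{chol}$ is $6$-Lipschitz in the Frobenius norm on the convex set $\{I/4\preceq W\preceq2I\}$.

Apply Proposition 4.1 to the set
$$
\mathcal E=\{T\in I+V^\perp:\ \|T-I\|\le1/2,\ \|\operatorname{chol}(T)-I\|>x+6\eta\}.
$$
The Lipschitz bound gives
$$
\mathbb P[\|\operatorname{chol}(T)-I\|>x+6\eta]\le\tfrac12e^{-t}+e^{4k}\,\mathbb P[\|\operatorname{chol}(W)-I\|>x].\tag{4.1}
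$$

By Bartlett's decomposition, $\sqrt n\operatorname{chol}(W)$ has independent entries. Those above the diagonal are standard Gaussian, and the $j$th diagonal entry is $\chi_{n-j+1}$. By Jensen's inequality, the strict upper triangle has expected operator norm at most that of a full Gaussian matrix, which is at most $2\sqrt k$. The mean of each diagonal entry is within $\sqrt k$ of $\sqrt n$. Gaussian concentration and a union bound therefore give
$$
\mathbb P\big[\|\operatorname{chol}(W)-I\|>C\sqrt{(k+t')/n}\big]\le e^{-t'}\qquad(t'\ge0).
$$
Taking $t'=t+4k+1$ in (4.1) proves (1.3).

The other two bounds follow from $R-R^\star=(R(R^\star)^{-1}-I)R^\star$, because the columns of $R^\star$ are unit vectors. ∎

*Proof of Proposition 4.1.* For $T\in\mathcal E$ and $Z\in\mathcal B$, we have $\|T^{-1/2}ZT^{-1/2}\|_F\le2\eta\le1/2$. Hence
$$
\frac{\rho(T+Z)\rho(T-Z)}{\rho(T)^2}=\det\big(I-(T^{-1/2}ZT^{-1/2})^2\big)^a\ge e^{-8a\eta^2}\ge e^{-4k}.
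$$
It follows that $\frac12(\rho(T+Z)+\rho(T-Z))\ge e^{-2k}\rho(T)$. The ball $\mathcal B$ is symmetric and contains a cube of side $2/\sqrt n$. Integrating over $\mathcal E\times\mathcal B$ and using (3.2), we obtain
$$
\mathbb P[W\in\mathcal E+\mathcal B]\ge e^{-2k}\Big(\frac2{\sqrt n}\Big)^k\varphi_V(I)\,\mathbb P[T\in\mathcal E]\ge e^{-2k}(\pi e)^{-k/2}\,\mathbb P[T\in\mathcal E].
$$
Since $\pi e<e^4$, the claim follows. ∎

### 4.2 A log-concave mixture and proof of Theorem 4

Throughout this subsection, constants may depend on $\kappa$. For bounded $n$, (1.7) follows from $|\operatorname{tr}(B(S-\Sigma))|\le2k\|B\|$. In the construction below we therefore assume that $n$ is large in terms of $\kappa$.

Put $\delta=1/(2\kappa)$, $\Sigma_0=\Sigma-\delta I$ and $r_0=1-\delta$. Then $\delta I\preceq\Sigma_0\preceq(2\delta)^{-1}I$, and every diagonal entry of $\Sigma_0$ equals $r_0$.

Give the pair $(X,Y)\in(\mathbb S^{n-1})^k\times\mathbb R^{n\times k}$ the density proportional to
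$$
\exp\Big(-\frac n2\operatorname{tr}(Y\Sigma_0^{-1}Y^\top)-\frac n{2\delta}\|X-Y\|_F^2\Big).
$$
By Gaussian convolution and (2.2), the law of $X$ is $p$. Given $Y=[y_1,\dots,y_k]$, the spins are independent, with the densities stated in Theorem 4(iii).

Let $J=\Sigma_0\Sigma^{-1}=I-\delta\Sigma^{-1}$, so that $J\succeq I/2$. Given $X$, the matrix $Y$ has mean $XJ$, and its rows are independent Gaussian vectors with covariance $\delta J/n$. Since $J\Sigma J+\delta J=\Sigma_0$,
$$
\mathbb E[Y^\top Y-\Sigma_0\mid X]=J(S-\Sigma)J.\tag{4.2}
$$

The law $\nu$ of $Y$ has density proportional to
$$
\exp\Big(-\frac n2\operatorname{tr}(Y\Sigma_0^{-1}Y^\top)-\frac n2\sum_iU(|y_i|^2)\Big),\qquad U(r)=\frac r\delta-\frac2n\Lambda_n\Big(\frac{n\sqrt r}\delta\Big).\tag{4.3}
$$
Put $u=U'$ and $b_l=n^2/(\delta j_l)^2$. By (2.4),
$$
u(r)=\frac1\delta-\frac{\mu_n(n\sqrt r/\delta)}{\delta\sqrt r}=\frac1\delta-\frac2n\sum_l\frac{b_l}{1+b_lr}.
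$$
The sums (2.5) then give, for $r\ge0$,
$$
\delta^{-1}-\delta^{-2}\le u\le\delta^{-1},\qquad0\le u'\le\delta^{-4},\qquad ru'\le\delta^{-2},\qquad|u''|\le4\delta^{-6}.\tag{4.4}
$$

Apply Proposition 2.2 at $h=n\sqrt{r_0}/(1-r_0)$. The function $y/(1-y^2)$ has derivative at least one, so $0\le\mu_n(h)-\sqrt{r_0}\le\sqrt{r_0}/(\delta(n-1))$. Therefore
$$
|u(r_0)|\le\frac1{\delta^2(n-1)}.\tag{4.5}
$$

We now modify $U$ below $r_0$. Put $\varepsilon=\delta^5/4$ and $r_1=r_0-\varepsilon$, and define
$$
\chi(r)=\begin{cases}r,&r\ge r_1,\\ r_1-\varepsilon+\varepsilon e^{(r-r_1)/\varepsilon},&r<r_1.\end{cases}
$$
This function is increasing, has a bounded Lipschitz derivative, and satisfies $\chi(r)\ge\max\{r,r_0-2\varepsilon\}$.

Let $\tilde u=u\circ\chi$, and let $\tilde U$ be the primitive of $\tilde u$ that agrees with $U$ on $[r_1,\infty)$. Then $\tilde u$ is nondecreasing, has a bounded Lipschitz derivative, and satisfies $\tilde u\ge u$. By (4.4) and (4.5), for large $n$,
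$$
-\delta\le\tilde u\le\delta^{-1},\qquad0\le U(r)-\tilde U(r)\le C\,\mathbf 1_{r<r_1}.\tag{4.6}
$$

Define $\tilde\nu$ by (4.3) with $\tilde U$ in place of $U$, and write $\tilde{\mathbb E}$ for its expectation. The Hessian of $y\mapsto\frac12\tilde U(|y|^2)$ is
$$
\tilde u(|y|^2)I+2\tilde u'(|y|^2)yy^\top,
$$
which lies between $-\delta I$ and $CI$. Since $2\delta I\preceq\Sigma_0^{-1}\preceq\delta^{-1}I$, the negative log-density of $\tilde\nu$ has Hessian between $n\delta I$ and $CnI$.

**Proposition 4.2.** *Let $M=\tilde{\mathbb E}\,Y^\top Y$. For every symmetric $B$ with $\|B\|\le\delta/4$,*
$$
\log\tilde{\mathbb E}\,e^{n\operatorname{tr}(B(Y^\top Y-M))}\le Cn\|B\|_F^2.\tag{4.7}
$$
*Moreover,*
$$
\|M-\Sigma_0\|_F\le C\sqrt k/n.\tag{4.8}
$$

*Proof of Theorem 4.* By (4.7), $\tilde\nu\big(\big||y_i|^2-M_{ii}\big|>\varepsilon/2\big)\le2e^{-cn}$ for each $i$. Together with (4.8), this gives
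$$
\sum_i\tilde\nu(|y_i|^2<r_1)\le2ke^{-cn}+\#\{i:|M_{ii}-r_0|>\varepsilon/2\}\le Ck/n^2.\tag{4.9}
$$
Put $\Psi=\frac n2\sum_i(U-\tilde U)(|y_i|^2)\ge0$. Jensen's inequality, (4.6) and (4.9) yield
$$
\frac{d\nu}{d\tilde\nu}=\frac{e^{-\Psi}}{\tilde{\mathbb E}e^{-\Psi}}\le e^{\tilde{\mathbb E}\Psi}\le e^{Ck/n}.
$$
Consequently, for $\|B\|\le\delta/4$,
$$
\log\mathbb E\,e^{n\operatorname{tr}(B(Y^\top Y-\Sigma_0))}\le\frac{Ck}n+Cn\|B\|_F^2+C\sqrt k\,\|B\|_F\le C\Big(n\|B\|_F^2+\frac kn\Big).
$$
Replace $B$ by $J^{-1}BJ^{-1}$, which increases each norm by a factor of at most four. Conditional Jensen's inequality and (4.2) then prove (1.7) for $\|B\|\le\delta/16$.

Applying (1.7) and Jensen's inequality with $B=\frac{\delta}{16n}\operatorname{sign}(\xi-\Sigma)$ gives $\|\xi-\Sigma\|_*\le Ck/n$. This completes (i).

Suppose now that $n\ge C\sqrt k$. If $\xi\ne\Sigma$, the choice
$$
B=\frac{\sqrt k}{n}\,\frac{\xi-\Sigma}{\|\xi-\Sigma\|_F}
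$$
is admissible and gives $\|\xi-\Sigma\|_F\le C\sqrt k/n$. The argument for (3.3), with $\tau=t+Ck/n$ and $\theta=\min\{\delta/16,\sqrt{\tau/n}\}$, gives the entrywise tail bound. This proves (ii).

In the same range, (4.8) shows that the set counted in (4.9) is empty. Since $d\nu/d\tilde\nu\ge1$ on $\{\Psi=0\}$,
$$
d_{\mathrm{TV}}(\nu,\tilde\nu)\le\tilde\nu(\Psi>0)\le2ke^{-cn}.
$$
Drawing $X$ given $Y$ does not increase total variation distance, which proves (iii). ∎

It remains to prove Proposition 4.2.

*Proof of Proposition 4.2.* We use the Brascamp–Lieb inequality [6] in the following form. If the negative log-density of a probability measure has Hessian at least $\alpha I$, then $\operatorname{Var}f\le\alpha^{-1}\mathbb E|\nabla f|^2$.

Suppose that such a measure on $\mathbb R^{n\times k}$ is even and that $\alpha\ge n\delta/2$. Applying the inequality to linear functions gives $\mathbb EY^\top Y\preceq2\delta^{-1}I$. Applying it to quadratic functions then gives, for symmetric $B$,
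$$
\operatorname{Var}\operatorname{tr}(BY^\top Y)\le\frac{8}{n\delta}\,\mathbb E\|YB\|_F^2\le\frac{16\|B\|_F^2}{n\delta^2}.\tag{4.10}
$$
This applies to $\tilde\nu$. It also applies to the tilts of $\tilde\nu$ by $e^{\theta n\operatorname{tr}(BY^\top Y)}$ for $0\le\theta\le1$ and $\|B\|\le\delta/4$. Integrating the variance twice in $\theta$ proves (4.7).

To prove (4.8), put $\omega=\sqrt k/n$ and define
$$
\Delta=\operatorname{diag}\big(\tilde{\mathbb E}\,\tilde u(|y_i|^2)\big),\qquad E_{ij}=\operatorname{Cov}_{\tilde\nu}\big(\tilde u(|y_i|^2),\langle y_i,y_j\rangle\big).
$$
Integration by parts under $\tilde\nu$ gives
$$
(\Sigma_0^{-1}+\Delta)M=I-E.\tag{4.11}
$$
For every unit vector $w$, Cauchy–Schwarz, the Lipschitz bound on $\tilde u$ and (4.10) give
$$
\Big|\sum_jE_{ij}w_j\Big|=\big|\operatorname{Cov}_{\tilde\nu}\big(\tilde u(|y_i|^2),\langle y_i,Yw\rangle\big)\big|\le C/n.
$$
Thus every row of $E$ has norm at most $C/n$, and $\|E\|_F\le C\omega$.

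By (4.6), the matrix $K=(\Sigma_0^{-1}+\Delta)^{-1}$ satisfies $\frac\delta2I\preceq K\preceq\delta^{-1}I$. Equation (4.11) can be rewritten as
$$
M-\Sigma_0=-\Sigma_0\Delta K-KE.
$$
It follows that
$$
\|M-\Sigma_0\|_F\le C(\|\Delta\|_F+\omega),\qquad
\operatorname{tr}(\Delta(M-\Sigma_0))\le-\frac{\delta^2}2\|\Delta\|_F^2+C\omega\|\Delta\|_F.\tag{4.12}
$$

On the other hand, $\tilde u'$ is Lipschitz and $\operatorname{Var}_{\tilde\nu}|y_i|^2\le C/n$. Taylor's formula and (4.5) therefore give
$$
\Delta_{ii}=\tilde u(M_{ii})-\tilde u(r_0)+O(1/n).
$$
Since $\tilde u$ is nondecreasing, $\Delta_{ii}(M_{ii}-r_0)\ge-C|M_{ii}-r_0|/n$. Summing over $i$ yields
$$
\operatorname{tr}(\Delta(M-\Sigma_0))\ge-C\omega\|M-\Sigma_0\|_F.
$$
Comparison with (4.12) gives $\|\Delta\|_F^2\le C\omega(\|\Delta\|_F+\omega)$. Hence $\|\Delta\|_F\le C\omega$, and (4.8) follows from (4.12). ∎

## 5 Optimality of the rates

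Every positive definite $\Sigma$ with unit diagonal is the maximizer of (1.2) for $A=-\Sigma^{-1}/(2\beta)$. It therefore suffices to construct $\Sigma$. In the example for (ii), fluctuations of the other spins pull the first two together. This is an instance of the order-by-disorder mechanism; see [11].

*Proof of Theorem 5.* (i) Here $\Sigma=R^\star=I$. For $i<j$, the entry $R_{ij}$ is the coordinate of the uniform vector $X_j$ along an independent unit vector. Hence $\mathbb ER_{ij}^2=1/n$. All three claims follow, since $S_{12}=R_{12}$.

(ii) Choose unit vectors $v_1,v_2\in\operatorname{span}(e_1,e_2)$ with $\langle v_1,v_2\rangle=1/2$. For $\epsilon>0$ and $1\le l\le m$, choose unit vectors
$$
v_{2+l}\propto v_1+\epsilon e_{2+l},\qquad v_{2+m+l}\propto v_2+\epsilon e_{2+l}+\epsilon^2e_{2+m+l}.
$$
If $k$ is odd, put $v_k=e_k$. These vectors form a basis. Let $\Sigma$ be their Gram matrix, and let $V_\epsilon=\operatorname{span}\{v_iv_i^\top\}$.

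Subtract $v_1v_1^\top$ or $v_2v_2^\top$ from the unnormalized generators and divide by $\epsilon$. As $\epsilon\to0$, we see that $V_\epsilon$ converges to the $k$-dimensional space $V_0$ spanned by
$$
v_1v_1^\top,\qquad v_2v_2^\top,\qquad e_ie_{2+l}^\top+e_{2+l}e_i^\top\quad(i=1,2,\ 1\le l\le m),
$$
together with $e_ke_k^\top$ if $k$ is odd.

Write $V_\epsilon^\perp=O_\epsilon V_0^\perp$, where the $O_\epsilon$ are orthogonal maps of $\mathrm{Sym}_k$ tending to the identity. The density $\rho$ decays exponentially and is continuous off the boundary of the positive cone. By dominated convergence, the integrals of $\rho(W)$ and $v_1^\top Wv_2\,\rho(W)$ over $I+V_\epsilon^\perp$ converge to those over $I+V_0^\perp$. By Proposition 2.1, it suffices to work with $V_0$.

Let $W\sim\rho$, and let $W_0$ be its upper-left $2\times2$ block. Given $W_0$, the vectors $\sqrt2\,(W_{1,2+l},W_{2,2+l})$ are independent with law $N(0,2W_0/n)$. Their joint density at zero is
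$$
(n/4\pi)^m\det(W_0)^{-m/2}.\tag{5.1}
$$
For odd $k$, the entry $W_{kk}$ is independent of these variables.

Put $s=v_1^\top Wv_2$. Under the constraints $v_1^\top Wv_1=v_2^\top Wv_2=1$, we have
$$
\det W_0=\tfrac43(1-s^2),\qquad\operatorname{tr}W_0=\tfrac43(2-s).
$$
For real $x\in[0,m]$, let $\mathbb E_x$ denote expectation under the density proportional to
$$
(1-s^2)^{(n-x-3)/2}e^{2ns/3}\quad\text{on }(-1,1).\tag{5.2}
$$
The first two constraints alone give $s$ the law (5.2) with $x=0$. By (5.1), all the constraints together give it the law with $x=m$.

Proposition 2.2 shows that $\mu=\mathbb E_xs$ satisfies $\mu/(1-\mu^2)\ge\frac23(1+x/n)$. The increasing function $y/(1-y^2)$ equals $2/3$ at $y=1/2$, and its derivative is at most $10/3$ on $[1/2,3/5]$. Since $x<n/2$, we conclude that
$$
\mathbb E_xs\ge\frac12+\frac x{5n}.\tag{5.3}
$$
Taking $x=m$ and $\epsilon$ small proves the first inequality in (ii).

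For the free energy, put
$$
\ell(x)=\log\mathbb E_0\big[\big(\tfrac43(1-s^2)\big)^{-x/2}\big].
$$
By (5.1) and Proposition 3.1 in dimensions one and two,
$$
\log\varphi_{V_0}(I)=\log\gamma+\ell(m)+O(1/n),\qquad\log\varphi_{\mathcal D}(I)=\log\gamma+O(k/n).
$$
The second estimate uses the independence of the diagonal entries of $W$.

The convex function $-\frac12\log(\frac43(1-s^2))$ lies above its tangent line $\frac23(s-\frac12)$. Hence (5.3) gives $\ell'(x)\ge2x/(15n)$, and so $\ell(m)\ge m^2/(15n)$. For small $\epsilon$, the second inequality now follows from (2.3).

(iii) Let $\Sigma$ be block diagonal, with $2\times2$ blocks whose off-diagonal entry is $1/2$. The blocks of spins are independent, and within each block the inner product $s$ has the law (5.2) with $x=0$. Thus the eigenvalues of $\xi-\Sigma$ are $\pm(\mu-\frac12)$, where $\mu=\mu_n(2n/3)$.

The function $-\frac12\log(1-s^2)-\frac23s$ has its unique minimum at $s=1/2$, with second derivative $20/9$. The one-dimensional Laplace method gives $\mu\to1/2$ and $n\operatorname{Var}s\to9/20$. The identity in Proposition 2.2 reads
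$$
\Big(\mu-\frac12\Big)(\mu+2)=\frac{3\mu}{2n}-\operatorname{Var}s.
$$
Therefore $n(\mu-\frac12)\to3/25$. ∎

## 6 Discussion

In the over-parameterized regime $n>k$, the results above settle the worst-case accuracy of (1.2) up to absolute constants. The configuration and the correlation function converge uniformly over $A$ and $\beta$ exactly when $k/n\to0$. The error in the two-term free energy formula vanishes uniformly exactly when $k^2/n\to0$.

For well-conditioned $\Sigma$, the per-site error $1/n$ is optimal and holds for every $k$. Our entrywise convergence result, however, needs $\sqrt k/n\to0$, and we do not know whether this condition is necessary. It is also open whether the error in Theorem 2 improves to $O_\kappa(k/n)$ under the hypothesis of Theorem 4. The relation between the lifted model and the Ising model, raised in [21], is not addressed here.
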